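# Moment-Adjusted Stochastic Gradients at Singular Optima: Acceleration and the Critical Mini-Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-adjusted stochastic gradient descent (MasGrad) multiplies a mini-batch gradient by the inverse root of the gradient covariance. Its known acceleration requires a finite condition number. We study it in singular statistical models, such as over-fitted mixtures and neural networks, where the landscape is non-convex and the matrix being inverted degenerates at the optimum. Near the truth of any well-specified analytic model, noiseless MasGrad with a constant step-size and no damping converges faster than $1/t^2$. At an isolated optimum of order $k$ it takes $\Theta(\epsilon^{-(k-1)/(2k)})$ steps to reach excess risk $\epsilon$, the square root of the count for gradient descent. The acceleration survives sampling noise, even when the covariance is estimated from the same mini-batch, provided that the batch size is at least of order $\epsilon^{-\nu}\log(1/\epsilon)$, where $\nu=\max\{1,(7k-5)/(6k)\}$. We show that this exponent cannot be lowered for $k=2,3,4,5$ or for $k=8,11,14,\dots$. At isolated optima, the total number of gradient evaluations is polynomially smaller than the best bound available under a Łojasiewicz inequality.

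## 1. Introduction

Let $\{P_\theta\}$ be a parametric model with densities $\pi_\theta$, $\theta\in\mathbb R^p$, and suppose that the data follow $P=P_{\theta_*}$. Write $\ell(\theta,z)=-\log\pi_\theta(z)$. The excess risk on the population landscape is
$$\mathcal E(\theta)=\mathbb E[\ell(\theta,z)-\ell(\theta_*,z)]=D_{\rm KL}(P\,\|\,P_\theta).$$
Define
$$b(\theta)=\mathbb E\nabla\ell(\theta,z),\qquad V(\theta)=\{\operatorname{Cov}\nabla\ell(\theta,z)\}^{1/2}.$$
Liang and Su (2019) introduced MasGrad, which draws a fresh mini-batch of size $n$ at each step. With $\widehat b$ the mini-batch mean gradient, we consider two versions:
$$\text{oracle:}\quad\theta_{t+1}=\theta_t-\eta V(\theta_t)^{+}\widehat b(\theta_t),\qquad\text{plug-in:}\quad\theta_{t+1}=\theta_t-\eta\widehat V(\theta_t)^{+}\widehat b(\theta_t).\tag{1}$$
Here $\widehat V$ is the symmetric root of the sample covariance of the same $n$ gradients, and $^+$ denotes the Moore–Penrose inverse.

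For generalized linear models, Liang and Su show that the adjustment replaces the condition number $\kappa$ by a multiple of $\sqrt\kappa$. They also observe acceleration in experiments with Gaussian mixtures and neural networks, although their non-convex theorem has the same dependence on $\epsilon$ as ordinary stochastic gradient descent (SGD).

Mixtures and networks become *singular* when they have more components than the truth requires. The Fisher information $V(\theta_*)^2$ is then not invertible, and $\kappa=\infty$. This paper asks whether the square-root acceleration persists in that case, and how much data each step needs for it to persist.

### 1.1 Motivation

Take the model $N(\theta^k,1)$ with $\theta_*=0$. For $\theta>0$, the noiseless updates are
$$\text{gradient descent:}\quad\theta\mapsto\theta-\eta k\theta^{2k-1},\qquad\text{MasGrad:}\quad\theta\mapsto\theta-\eta\theta^{k}.$$
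They reach $\mathcal E=\theta^{2k}/2\le\epsilon$ in about $\epsilon^{-(k-1)/k}$ and $\epsilon^{-(k-1)/(2k)}$ steps, respectively. So a square root appears again, now in the exponent.

Two obstacles arise in several dimensions. First, the eigenvalues of $V$ vanish at different rates, its eigenvectors rotate, and the field $V^+b$ can be discontinuous. Second, standardization injects the same noise into every direction. The usual descent argument charges the noise in the steep directions against the progress in the flat ones. It then needs such a large batch that the saving in iterations is cancelled. We show that this charge can be avoided entirely when $k\le5$, and that part of it is real for higher orders.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_s$ for the $L^s(P)$ norm. The symbol $\|\cdot\|$ denotes the $L^2(P)$ norm or an operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ may depend on the model, the order $k$ and the step-size, but not on $\epsilon$, $n$ or $t$.

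### 1.2 Contributions and Organization

Section 3 attaches a finite order $k$ to every analytic model. For $k>1$, put
$$a=1-\frac1k,\qquad \nu=\max\Big\{1,\frac{2+5a}{6}\Big\}=\max\Big\{1,\frac{7k-5}{6k}\Big\}.\tag{2}$$

**Geometry.** Near $\theta_*$, the adjusted gradient satisfies $\langle b,V^+b\rangle\ge c\,\mathcal E^{1+a/2}$. The corresponding inequality for the plain gradient is $|b|^2\ge c\,\mathcal E^{1+a}$. See Proposition 3.2.

**Acceleration.** Both versions of MasGrad reach excess risk $\epsilon$ with high probability when
$$T\asymp\epsilon^{-a/2},\qquad n\gtrsim\epsilon^{-\nu}\log(1/\epsilon).$$
Neither convexity nor identifiability is assumed. At an isolated singular optimum this iteration count is exact, while gradient descent needs order $\epsilon^{-a}$ steps even with exact gradients. See Theorems 4.1 and 4.2.

**Mini-batch size.** For $k=8,11,14,\dots$ we construct a three-parameter model in which a batch of size $\epsilon^{-\nu'}$, with $1<\nu'<\nu$, slows MasGrad down by a power of $1/\epsilon$. Consequently $7/6$ is the smallest batch exponent that preserves the acceleration in all analytic models. See Theorem 5.1.

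All proofs are in Appendix A.

## 2. Relations to the Literature

MasGrad is related to the natural gradient (Amari, 1998), to full-matrix AdaGrad (Duchi et al., 2011), and to the whitening methods of Parshakova et al. (2026). The closest acceleration result is that of Liang and Su (2019), which assumes strong convexity and a known $V$.

General rates at degenerate minima are usually derived from the Łojasiewicz inequality $|b|^2\ge c\,\mathcal E^{1+a}$ (Attouch and Bolte, 2009). In this notation, the sharpest stochastic bounds we know are the first two rows below.

| Method | Iterations | Gradient evaluations |
|---|---|---|
| SGD (Fatkhullin et al., 2022) | $\epsilon^{-1-2a}$ | $\epsilon^{-1-2a}$ |
| Variance reduction (Fatkhullin et al., 2022) | $\epsilon^{-a}$ | $\epsilon^{-1-a}$ |
| MasGrad, $k\le5$ (this paper) | $\epsilon^{-a/2}$ | $\epsilon^{-1-a/2}\log(1/\epsilon)$ |
| MasGrad, $k>5$ (this paper) | $\epsilon^{-a/2}$ | $\epsilon^{-(1+4a)/3}\log(1/\epsilon)$ |

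At an isolated optimum, the exponent $a$ is the same in all rows. The rate $\epsilon^{-1-a}$ is optimal for general stochastic first-order oracles (Masiha et al., 2024). Our bounds do not contradict this, because the noise of a likelihood gradient carries information about the curvature. The first two rows hold for general losses under a global inequality, whereas our results are local and concern well-specified likelihoods.

Other methods can take fewer iterations when more information is available. Davis et al. (2024) obtain nearly linear convergence under quartic growth, using exact gradients and Polyak steps. Zhou et al. (2018) analyze cubic regularization with exact Hessians. Ho et al. (2020) and Dwivedi et al. (2020) study Newton's method and EM in specific singular models. Our guarantee covers every analytic singularity and uses only sampled gradients.

Several tools are borrowed. Treating a model as an analytic map into a function space follows Watanabe (2009). Differentiating along an analytic arc is the classical route to inequalities of Łojasiewicz type (Bochnak and Łojasiewicz, 1971), and Gwoździewicz (1999) relates the gradient and growth exponents at an isolated zero. Our potential functions are Levenberg–Marquardt model values, used in the way that Davis and Drusvyatskiy (2019) use Moreau envelopes. Lemma A.2 is a relative perturbation bound of the kind proved by Li (1997).

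## 3. Geometry of a Singular Optimum

Assume that $\pi_\theta(z)$ is positive and continuously differentiable in $\theta$ on an open set $\Omega\ni\theta_*$. Let $q_\theta=\pi_\theta/\pi_{\theta_*}$. We make two assumptions throughout.

**(A.1)** The map $\theta\mapsto q_\theta$ is real-analytic from $\Omega$ to $L^8(P)$. That is, it is locally the sum of a power series converging in norm.

**(A.2)** $\sup_{\theta\in\Omega}\mathbb E\,q_\theta^{-8}<\infty$.

Define the residual, its norm, and two linear maps from $\mathbb R^p$ to $L^2(P)$:
$$R=q_\theta-1,\qquad r=\|R\|,\qquad A=DR(\theta),\qquad Jv=\frac{Av}{q_\theta}-\mathbb E\frac{Av}{q_\theta}.$$
Let $h=V^+b$ be the MasGrad direction. Lemma A.1 shows that near $\theta_*$,
$$\mathcal E\asymp r^2,\qquad V^2=J^*J,\qquad b=J^*R=Vh,\qquad |h|\le r,\qquad\|A-J\|\le Cr.\tag{3}$$
The bound $|h|\le r$ is a form of the Hammersley–Chapman–Robbins inequality. It keeps the step small however large $V^+$ becomes.

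Call $k>1$ an **admissible order** if, for every $\theta$ near $\theta_*$, there is $\Delta\in\mathbb R^p$ with
$$\|R-A\Delta\|\le r/2,\qquad|\Delta|\le Cr^{1/k}.\tag{4}$$

**Proposition 3.1 (Finite order).**

1. Some $k$ is admissible.
2. Suppose that $\theta_*$ is an isolated minimizer and $V(\theta_*)$ is singular. Then there is a rational $k\ge2$ such that, for a small closed ball $B$ around $\theta_*$,
$$\sup\{|\theta-\theta_*|:\theta\in B,\ r(\theta)\le s\}\asymp s^{1/k}\quad\text{as }s\downarrow0.\tag{5}$$
This $k$ is admissible, and we call it the **order** of $\theta_*$.

To separate steep directions from flat ones, define for $\lambda>0$
$$\Phi_\lambda=\min_w\{\|R-Jw\|^2+\lambda|w|^2\}=r^2-\langle h,V^2(V^2+\lambda)^{-1}h\rangle,$$
$$G_\lambda=\lambda V(V^2+\lambda)^{-1},\qquad M_\lambda=\langle h,G_\lambda h\rangle.$$
Roughly, $\Phi_\lambda$ is the part of $r^2$ lying in directions of curvature below $\lambda$, and $M_\lambda$ is the rate at which MasGrad reduces it. Note that $\|G_\lambda\|\le\sqrt\lambda/2$ and $VG_\lambda\preceq\lambda I$.

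**Proposition 3.2 (Moment-adjusted Łojasiewicz inequality).** Let $k$ be admissible. For all $\theta$ near $\theta_*$ and all $\lambda>0$,
$$M_\lambda\ge c\,r^2\min\{\lambda,r^a\},\qquad M_\lambda\ge\sqrt\lambda\,(\Phi_\lambda-\Phi_{\lambda/4}).\tag{6}$$
Moreover, $\langle b,V^+b\rangle\ge cr^{2+a}$ and $|b|\ge cr^{1+a}$.

## 4. Singularity and Acceleration

### 4.1 Upper and lower bounds

**Theorem 4.1 (MasGrad: singular models).** Let $k$ be admissible, and let $a,\nu$ be as in (2). Fix $\eta>0$ with $\eta\|V(\theta_*)\|<1$. There are a neighborhood $\mathcal U$ of $\theta_*$ and constants $C_T,C_n,C,\epsilon_0>0$ with the following property. If $\theta_0\in\mathcal U$, $\epsilon\le\epsilon_0$, and
$$T=\lceil C_T\,\epsilon^{-a/2}\rceil,\qquad n\ge C_n\,\epsilon^{-\nu}\log(1/\epsilon),$$
then either version of (1) satisfies
$$\mathbb P\{\mathcal E(\theta_T)\le\epsilon\}\ge1-C\epsilon^{1/(2k)}.$$

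**Remark 4.1.** The proof also applies without noise, where it gives $\mathcal E(\theta_t)\le Ct^{-2/a}=o(t^{-2})$. The update does not use $k$ or the optimal value. Since $a<1$ and $\nu<7/6$, the choices $n=\lceil\epsilon^{-7/6}\rceil$ and $T$ as above use $o(\epsilon^{-5/3})$ gradient evaluations in every model.

**Theorem 4.2 (Exact square root).** Suppose that $\theta_*$ is isolated and singular, of order $k$. Consider also gradient descent with exact gradients and a fixed step-size $\eta'>0$ satisfying $\eta'\|V(\theta_*)\|^2<1$. After shrinking $\mathcal U$, gradient descent reaches $\mathcal E\le\epsilon$ within $C\epsilon^{-a}$ steps from every point of $\mathcal U$. Conversely, for each small $\epsilon$ there is $\theta_0\in\mathcal U$ from which:

1. gradient descent has $\mathcal E(\theta_t)>\epsilon$ for all $t\le c\epsilon^{-a}$;
2. MasGrad, run as in Theorem 4.1, has $\mathcal E(\theta_t)>\epsilon$ for all $t\le c\epsilon^{-a/2}$, with probability at least $1-C\epsilon^{1/(2k)}$.

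### 4.2 Examples

In each example, $q_\theta$ extends holomorphically to complex $\theta$ near $\theta_*$. The extension and, for real $\theta$, the reciprocal are bounded by $Ce^{z^2/32}$, where $z$ is the standard Gaussian observation or residual. This gives (A.1) and (A.2).

**Gaussian mixture.** Fit $p^{-1}\sum_jN(\theta_j,1)$, with $p\ge2$, to $N(0,1)$. This is the mixture family in the experiments of Liang and Su, at zero separation. Expansion in Hermite polynomials gives
$$r^2=\sum_{i\ge1}\frac1{i!}\Big(\frac1p\sum_j\theta_j^i\Big)^2.$$
Thus $r\ge c|\theta|^2$, with a matching upper bound when $\sum_j\theta_j=0$. The order is $2$. MasGrad takes order $\epsilon^{-1/4}$ steps, and gradient descent takes order $\epsilon^{-1/2}$.

**Unknown scale.** Fit $\frac12N(\mu,1+v)+\frac12N(-\mu,1+v)$ to $N(0,1)$, and put $s=\mu^2+v$. The second and fourth Hermite moments are $s$ and $3s^2-2\mu^4$. Hence $r\ge c(|s|+\mu^4)$, while $r=O(\mu^4)$ on the curve $s=0$. The order is $4$, and the two counts are $\epsilon^{-3/8}$ and $\epsilon^{-3/4}$. The exponent $3/4$ also appears for EM in this model (Dwivedi et al., 2020).

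**Neural networks.** Consider regression with bounded inputs, standard Gaussian noise and a $\tanh$ network of any width and depth, with the truth realizable. The minimizers need not be isolated. Proposition 3.1(1) and Theorem 4.1 apply near each of them.

## 5. The Critical Mini-Batch Size

The exponent $\nu$ cannot be less than $1$. In the model $N((x,y^k),I_2)$ with integer $k\ge2$, the oracle update adds independent $N(0,\eta^2/n)$ noise to $x$ at each step. Therefore $\mathbb P\{\mathcal E(\theta_T)\le\epsilon\}\le C\sqrt{n\epsilon}$. This settles $k=2,3,4,5$. The next result shows that higher orders can require more.

**Theorem 5.1 (Sharpness above order five).** Let $m\ge2$ be an integer and $k=3m+2$. Consider the model $N(F(\theta),I_2)$ with $\theta=(x,y,u)$, $\theta_*=0$ and
$$F(x,y,u)=\big(y^{m+1}x,\ \ y^k+xu+y^mu^2\big).$$
Then (A.1) and (A.2) hold, and $k$ is admissible. Fix $\eta>0$ and $\nu'\in(1,\nu)$. Run oracle MasGrad with $n=\lceil\epsilon^{-\nu'}\rceil$ from $\theta_0=(0,(4\epsilon)^{1/(2k)},0)$. There is $c>0$ such that
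$$\mathbb P\{\mathcal E(\theta_t)>\epsilon\text{ for all }t\le\epsilon^{-a/2-c}\}\to1\quad\text{as }\epsilon\to0.$$

**Remark 5.1.** The mechanism is as follows. Progress requires moving $y$. The steep coordinate $x$ fluctuates, and its fluctuations add almost nothing to the risk. However, they make $\partial_uF_2$ much larger than $\partial_yF_2$. Standardization normalizes the vector $(\partial_yF_2,\partial_uF_2)$, so nearly the whole step is spent moving $u$ in response to $x$.

## 6. Further Discussions

The results are local and hold in fixed dimension, with constants that depend on the model. They assume correct specification, which is used to prove (3). We have not proved that $\nu$ is sharp for the remaining orders $k>5$. For non-isolated minimizers, Theorem 4.1 holds, but we do not claim that its iteration count is always the square root of that of gradient descent.

The parameters in Theorem 4.1 satisfy $T/n\to0$. This is the regime in which the $O(\sqrt{T/n})$ diffusion approximation of Liang and Su is informative, when its own assumptions hold.

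## Appendix A. Technical Proofs

We use two standard facts (Bierstone and Milman, 1988; van den Dries and Miller, 1996).

**(S.1) Curve selection.** If $\bar x$ is in the closure of a semianalytic set $S$, there is an analytic curve $x(s)$ with $x(0)=\bar x$ and $x(s)\in S$ for small $s>0$.

**(S.2) Power growth.** Let a nonnegative function of $s>0$ be defined by a first-order formula in polynomials and analytic functions restricted to compact balls. Then it either vanishes for small $s$, or is asymptotic to $cs^\gamma$ as $s\downarrow0$, with $c>0$ and $\gamma$ rational.

### A.1 Proof of Theorems

**Proof of Theorem 4.1.** Fix a closed ball $B$ around $\theta_*$ on which Lemma A.1 and Proposition 3.2 hold and $\eta\|V\|\le1$. This is possible because (3) makes $J$ continuous at $\theta_*$. Stop the process if it leaves $B$, and put $\Lambda=\log(1/\epsilon)$.

We use the scales $\rho_l=2^{-l}\rho_0$, down to the first scale $\rho_*$ at which $r\le2\rho_*$ implies $\mathcal E\le\epsilon$ through the upper bound in (3). Thus $\rho_*\asymp\sqrt\epsilon$. For each scale $\rho$, define
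$$\lambda_0=K\rho^\gamma,\qquad\gamma=2+a-2\nu=\min\{a,(4-2a)/3\},\qquad\lambda_j=4^j\lambda_0\quad(0\le j\le\bar j),$$
where $\eta^{-2}\le\lambda_{\bar j}<4\eta^{-2}$. We choose $K\ge1$ large, then $\rho_0$ small, then $N$ large. Finally, we choose $C_n$ so that $n\ge N\Lambda\rho^{-2\nu}$ at every scale. Put $\sigma_\lambda=\eta\sqrt\lambda\,\rho^2/12$. Then
$$3\sum_j\sigma_{\lambda_j}\le\rho^2.$$

*Step 1: The noise.* Condition on $\theta_t\in B$, and let $X_i=V^+(\nabla\ell(\theta_t,z_i)-b)$. By Lemma A.1, the $X_i$ are centered, have bounded fourth moments, and have covariance $\Pi$, the projection onto the range of $V$. Their mean $\bar X$ and sample covariance $\widehat S$ satisfy
$$\widehat b=V(h+\bar X),\qquad\widehat V^2=V\widehat SV,\qquad\mathbb E\|\widehat S-\Pi\|_F^2\le C/n.$$

Let $X_i'=X_i\mathbf 1\{|X_i|\le\sqrt{n/\Lambda}\}$ and $\zeta_t=n^{-1}\sum_i(X_i'-\mathbb EX_i')$. The fourth-moment bound gives $|\mathbb EX_i'|\le C(\Lambda/n)^{3/2}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
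$$\mathbb E\,e^{\langle v,\zeta_t\rangle}\le e^{|v|^2/n}\qquad\text{for }|v|\le\tfrac12\sqrt{n\Lambda}.\tag{7}$$

By Markov's inequality, (7) and a union bound, the following hold for all $t<T$:
$$X_i'=X_i\text{ for all }i,\qquad|\zeta_t|\le3\sqrt{p\Lambda/n},\qquad\|\widehat S-\Pi\|_F^2\le\rho_*,$$
except with probability at most
$$CT\Big\{\frac{\Lambda^2}{n}+\epsilon+\frac1{n\rho_*}\Big\}\le C\epsilon^{1/(2k)}.$$
On this event, Lemma A.2 shows that both versions of (1) have the form
$$\theta_{t+1}=\theta_t-\eta(h_t+\zeta_t+e_t).$$
For every scale $\rho$ with $r(\theta_t)\le2\rho$, we have $|\zeta_t|\le\rho/8$ and $|e_t|\le C\rho^{3/2}$. Hence Lemma A.3 applies.

*Step 2: A pathwise inequality.* Fix a scale $\rho$, a grid value $\lambda$ and a starting time $s$. Let $I_t$ indicate that the process is still running and $r(\theta_t)\le2\rho$. Put
$$\kappa=\Lambda/\sigma_\lambda,\qquad v_t=-2\eta\kappa I_tG_\lambda h_t.$$
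The bounds $|G_\lambda h|\le\sqrt\lambda\,\rho$ and $|G_\lambda h|^2\le\sqrt\lambda M_\lambda/2$ give, for large $N$,
$$|v_t|\le\frac{24\Lambda}\rho\le\frac12\sqrt{n\Lambda},\qquad\frac{|v_t|^2}n\le\frac{24\Lambda}{n\rho^2}\,\kappa\eta I_tM_\lambda\le\frac{\kappa\eta}8I_tM_\lambda.$$
By (7), the process
$$\exp\Big\{\kappa\sum_{i=s}^{t-1}I_i\Big[-2\eta\langle G_\lambda h_i,\zeta_i\rangle-\frac\eta8M_\lambda(\theta_i)\Big]\Big\}$$
is a supermartingale in $t$. It ever exceeds $e^\Lambda$ with probability at most $\epsilon$. A union bound over the $O(\Lambda^2T)$ triples $(\rho,\lambda,s)$ costs $O(\epsilon^{1/2})$.

From now on we work outside all these exceptional events, and the argument is deterministic. Suppose that $\theta_s,\dots,\theta_t\in B$, with $t\le T$, and that $r(\theta_i)\le2\rho$ for $s\le i<t$. Lemma A.3 gives
$$\Phi_\lambda(\theta_t)\le\Phi_\lambda(\theta_s)+\sum_{i=s}^{t-1}\Big[-\frac\eta8M_\lambda(\theta_i)+\mathrm{err}_\lambda\Big]+\sigma_\lambda,\tag{8}$$
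where
$$\mathrm{err}_\lambda=C_1\big(\rho^3+\rho^4\lambda^{-3/2}+\lambda\Lambda/n\big).$$

Since $\lambda_0\ge\rho^a$, inequality (6) gives $M_{\lambda_0}\ge c_1\rho^{2+a}$ whenever $\rho/2<r\le2\rho$. Neither $C_1$ nor $c_1$ depends on $K$, $\rho_0$ or $N$. The definition of $\gamma$ gives
$$\mathrm{err}_{\lambda_0}\le C_1\big(\rho^{1-a}+K^{-3/2}+K/N\big)\rho^{2+a}.$$
Choose $K$, $\rho_0$ and $N$, in that order, so that
$$\mathrm{err}_{\lambda_0}\le\min\{\eta c_1/16,\ \eta^2/96\}\,\rho^{2+a}.$$
The ratio $\mathrm{err}_\lambda/\lambda$ decreases in $\lambda$. It follows that for every grid value,
$$\mathrm{err}_\lambda\le\frac{\eta^2}{96}\lambda\rho^2=\frac\eta8\sqrt\lambda\,\sigma_\lambda\le\sigma_\lambda.\tag{9}$$

*Step 3: One scale.* Suppose in addition that $r(\theta_s)\le\rho$ and that $r(\theta_i)>\rho/2$ for $s\le i<t$. We claim that
$$t-s\le C\rho^{-a}\qquad\text{and}\qquad r(\theta_t)\le2\rho.\tag{10}$$

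Applying (8) at $\lambda_0$ gives
$$0\le\Phi_{\lambda_0}(\theta_i)\le\rho^2+\sigma_{\lambda_0}-(i-s)\frac{\eta c_1}{16}\rho^{2+a}\qquad(s\le i\le t).$$
This proves the first assertion. It also proves the case $j=0$ of the bound
$$\Phi_{\lambda_j}(\theta_i)\le\beta_j:=\rho^2+3\sum_{l\le j}\sigma_{\lambda_l}\qquad(s\le i\le t).$$

Assume this bound for $j-1$, and fix $i$. Let $i_0$ be the last index in $[s,i]$ with $\Phi_{\lambda_j}(\theta_{i_0})\le\beta_{j-1}+\sigma_{\lambda_j}$. Such an index exists because $\Phi_{\lambda_j}(\theta_s)\le\rho^2$.

At each index strictly between $i_0$ and $i$, we have $\Phi_{\lambda_j}-\Phi_{\lambda_{j-1}}>\sigma_{\lambda_j}$. By (6) and (9), the corresponding summand in (8) is nonpositive. The summand at $i_0$ is at most $\sigma_{\lambda_j}$. Thus (8), started at $i_0$, gives $\Phi_{\lambda_j}(\theta_i)\le\beta_{j-1}+3\sigma_{\lambda_j}=\beta_j$, completing the induction.

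Finally, $\lambda_{\bar j}\ge\|V\|^2$ and $|h|\le r$ imply $r^2\le2\Phi_{\lambda_{\bar j}}$. Hence $r(\theta_t)^2\le2\beta_{\bar j}\le4\rho^2$, which proves (10).

*Step 4: All scales.* Once $r\le\rho$, we have $r\le2\rho$ at all later times up to $T$, while the process is in $B$. To see this by induction on $t$, consider the last time $s<t$ with $r(\theta_s)\le\rho$. If $r(\theta_s)\le\rho/2$, Lemma A.3 gives $r(\theta_{s+1})\le\rho$, so $t=s+1$. Otherwise (10) applies.

Suppose that $r(\theta_0)\le\rho_0$. By (10), passing from $r\le\rho_l$ to $r\le\rho_{l+1}$ takes at most $C\rho_l^{-a}$ steps. Each of these steps has length at most $3\eta\rho_l$. So the level $\rho_*$ is reached within $C\rho_*^{-a}$ steps, which is at most $T$ for large $C_T$. The total distance travelled up to time $T$ is at most
$$C\sum_l\rho_l^{1-a}+3\eta\rho_*T\le C\rho_0^{1/k}+C\epsilon^{1/(2k)}.$$

Take $\rho_0$ and $\epsilon_0$ small enough that this distance, and each single step, is below a quarter of the radius of $B$. Let $\mathcal U$ consist of the points with $r<\rho_0$ that are within a quarter radius of $\theta_*$. A first exit from the concentric ball of half the radius would land in $B$ and contradict the distance bound. Hence the process is never stopped, and $r(\theta_T)\le2\rho_*$. ∎

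**Proof of Theorem 4.2.** Shrink $B$ so that $\eta'\|V\|^2\le1$ on it. For a gradient step $d=-\eta'b$, (3) and Taylor's formula give
$$\|R+Jd\|^2\le r^2-\eta'|b|^2,\qquad\|R(\theta+d)-R-Jd\|\le Cr|d|.$$
Since $|b|\ge cr^{1+a}$ and $a<1$, it follows that for small $r$,
$$r(\theta+d)^2\le r^2-\eta'|b|^2+C\eta'r^2|b|\le r^2-\tfrac12\eta'|b|^2.\tag{11}$$
So $r$ decreases, and (5) keeps the iterates in $B$. The recursion $r_{t+1}^2\le r_t^2-cr_t^{2+2a}$ gives $r_t^2\le Ct^{-1/a}$. This is the upper bound.

For the lower bounds, choose a scale $\rho$ comparable to a large fixed multiple of $\sqrt\epsilon$. By (3) and (5), there is $\theta_0$ with $r(\theta_0)\le\rho$ whose distance from $\{\mathcal E\le\epsilon\}\cap B$ is at least $c\rho^{1/k}$.

For gradient descent, (11) and Cauchy–Schwarz give $|\theta_t-\theta_0|^2\le2\eta't\rho^2$. Covering the distance therefore requires $t\ge c\rho^{-2a}$. For MasGrad, Step 4 above shows that every step has length at most $3\eta\rho$, with the stated probability. Covering the distance requires $t\ge c\rho^{-a}$. ∎

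**Proof of Theorem 5.1.** Here $q_\theta=\exp\{\langle F,z\rangle-|F|^2/2\}$. So (A.1) and (A.2) hold on bounded sets, $\mathcal E=|F|^2/2$, and $r\sim|F|$ as $\theta\to0$. Write
$$f=\partial_yF_2=ky^{k-1}+my^{m-1}u^2,\qquad g=\partial_uF_2=x+2y^mu.$$

*Step 1: Admissibility.* Put $\varrho=|F|$. If $\varrho=0$, take $\Delta=0$ in (4). Otherwise it suffices to find $\Delta=O(\varrho^{1/k})$ with $DF\Delta=F+o(\varrho)$. Indeed, $R$ and $A\Delta=q_\theta\langle DF\Delta,z-F\rangle$ then both equal $\langle F,z\rangle+o(\varrho)$ in $L^2$.

For $y\ne0$, complete the square in $u$. Since $k$ and $m$ have the same parity,
$$|F_2|\ge|y|^k-\frac{F_1^2}{4|y|^k}.$$
Considering separately $|F_1|>|y|^k$ and $|F_1|\le|y|^k$ gives $|y|^k\le4\varrho/3$. There are now three cases.

- Suppose that $|x|,|u|\le4\varrho^{1/k}$. Take $\Delta=((2m+1)x,\ y,\ (m+1)u)/k$. Weighted homogeneity gives $DF\Delta=F$.

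- Suppose that $|x|>4\varrho^{1/k}$. Near the origin, $|y^mu|\le|x|/4$, so $|g|\ge|x|/2$. The identity $u(x+y^mu)=F_2-y^k$ shows that $xu$, $y^mu^2$ and $yf$ are $O(\varrho)$. Take $\Delta_x=0$, $\Delta_y=y/(m+1)$ and $\Delta_u=(F_2-f\Delta_y)/g$. Then $DF\Delta=F$ and $\Delta_u=O(\varrho^{1-1/k})$.

- Suppose that $|x|\le4\varrho^{1/k}<|u|$. Take $\Delta_y=y/(2m+1)$, $\Delta_u=0$ and $\Delta_x=(F_2-f\Delta_y)/u$. The second equation holds exactly. Since $yf=-mxu+O(\varrho)$, we have $\Delta_x=mx/(2m+1)+O(\varrho^{1-1/k})$. The error in the first equation is therefore $O(|y|^{m+1}\varrho^{1-1/k})=o(\varrho)$.

*Step 2: The update.* The oracle step is $-\eta U^\top(F-\bar z)$, where $U$ is the polar factor of $DF$ and $\bar z$ is the mini-batch mean. For $y>0$, put
$$\omega=\arctan\frac{(m+1)x}y,\qquad\tilde f=f\cos\omega-u\sin\omega,\qquad l_{22}=(\tilde f^2+g^2)^{1/2}.$$
Gram–Schmidt gives $\nabla F_1=l_{11}e_1$ and $\nabla F_2=l_{21}e_1+l_{22}e_2$, where
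$$e_1=(\cos\omega,\sin\omega,0),\qquad e_2=(-\tilde f\sin\omega,\ \tilde f\cos\omega,\ g)/l_{22},$$
$$l_{11}\ge y^{m+1},\qquad l_{21}=u\cos\omega+f\sin\omega.$$
The polar factor of the triangular matrix $(l_{ij})$ is the rotation through the angle $\varphi=\arctan\{l_{21}/(l_{11}+l_{22})\}$. Hence the step is $-\eta(a_1e_1+a_2e_2)$, with
$$a_1=F_1\cos\varphi+F_2\sin\varphi+n^{-1/2}\xi_{1,t},\qquad a_2=F_2\cos\varphi-F_1\sin\varphi+n^{-1/2}\xi_{2,t}.$$
Each $\xi_t$ is a rotation of $-\sqrt n\,\bar z$ determined by the past. Thus the $\xi_t$ are independent $N(0,I_2)$ vectors. Extend them as such after the exit time defined next.

*Step 3: A trapping region.* Put $\delta=y_0$ and $\Lambda=\log(1/\epsilon)$. Define $\chi$ and $W$ by
$$n^{-1}=\delta^{7m+3}\chi^{-6},\qquad W=\delta^{3m+1}\chi^{-3},\qquad\text{so that}\quad n^{-1/2}=W\delta^{(m+1)/2}.$$
Because $2k\nu=7m+3$ and $1<\nu'<\nu$, we have $\chi\asymp\delta^\kappa$ for some $0<\kappa<(m-1)/6$. In particular,
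$$\Lambda W=o(\delta^{(5m+3)/2}),\qquad\Lambda n^{-1/2}=o(\delta^k).$$

Let $T=\lfloor\delta^{1-k}\chi^{-1/2}\rfloor$, and let $\tau$ be the first exit time from the region
$$|y/\delta-1|\le\chi^{1/4},\qquad|x|\le\Lambda W,\qquad|u|\le0.6\,\Lambda W\delta^{-m}.$$
Define $o_0=0$ and $o_{t+1}=(1-\eta\delta^{m+1})o_t-\eta n^{-1/2}\xi_{1,t}$. Each $o_t$ is Gaussian with variance at most $\eta W^2$. Therefore the event
$$\mathcal G=\{|\xi_t|\le\Lambda\text{ and }|o_t|\le0.2\,\Lambda W\text{ for all }t\le T\}$$
has probability tending to one.

On $\mathcal G$, for $t<\tau\wedge T$, substitution of the bounds defining the region gives
$$F_2\sim\delta^k,\qquad F_1=o(\delta^k),\qquad\tilde f\sim k\delta^{k-1},\qquad|\omega|\le C\Lambda W/\delta=o(\chi),$$
$$|\varphi|\le(0.6+o(1))\Lambda W\delta^{-2m-1}=o(1),\qquad a_1=o(\delta^k),\qquad a_2\sim\delta^k.$$
Consequently,
$$x_{t+1}=(1-\eta\delta^{m+1})x_t-\eta n^{-1/2}\xi_{1,t}+\eta\delta^{m+1}\vartheta_t,\qquad|\vartheta_t|\le0.7\,\Lambda W,\tag{12}$$
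$$u_{t+1}-u_t=-\eta a_2g/l_{22},\qquad|y_{t+1}-y_t|\le C\delta^k\big(\chi+\mathbf 1\{|g_t|\le\chi^2W\}\big).\tag{13}$$
The last bound uses $\delta^{k-1}/(\chi^2W)=\chi$.

By (12), $|x_t-o_t|\le0.7\,\Lambda W$, so the exit does not occur through $x$. The steps of $u$ are $O(\delta^k)=o(\Lambda W\delta^{-m})$. Whenever $|u|>0.55\,\Lambda W\delta^{-m}$, the quantity $g$ has the sign of $u$, and (13) shows that $|u|$ decreases. So the exit does not occur through $u$ either.

*Step 4: The coordinate $y$ moves slowly.* Before exit, (12) and (13) give
$$g_{t+1}-g_t=-\eta n^{-1/2}\xi_{1,t}+O(\delta^{m+1}\Lambda W).$$
Put $j=\lceil\chi^2\delta^{-m-1}\rceil$, which tends to infinity. For $j\le t<T$, the event $\mathcal G\cap\{t<\tau,\ |g_t|\le\chi^2W\}$ implies
$$\Big|g_{t-j}-\eta n^{-1/2}\sum_{i=t-j}^{t-1}\xi_{1,i}\Big|\le C\chi^2\Lambda W.$$
The Gaussian term is independent of $g_{t-j}$ and has standard deviation at least $\eta\chi W$. Hence this event has probability at most $C\chi\Lambda$. By (13),
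$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{t<\tau\wedge T}|y_{t+1}-y_t|\Big]\le C\delta^k(j+T\chi\Lambda)\le C\delta\chi^{1/2}\Lambda.$$
Markov's inequality now gives $\mathbb P\{\tau\le T\}\le\mathbb P(\mathcal G^c)+C\chi^{1/4}\Lambda\to0$.

Inside the region, $\mathcal E\sim\delta^{2k}/2=2\epsilon$. Since $T\asymp\epsilon^{-a/2-\kappa/(4k)}$, the theorem follows. ∎

### A.2 Proof of Propositions

**Proof of Proposition 3.1.** Let $\bar\theta$ be any zero of $R$. We first show that each $\theta$ near $\bar\theta$ admits $\Delta$ with
$$\|R-A\Delta\|\le r/2,\qquad|\Delta|\le\sqrt2\,|\theta-\bar\theta|.\tag{14}$$
If $r=0$, take $\Delta=0$. Otherwise put $\lambda=r^2/(8|\theta-\bar\theta|^2)$. It is enough to prove that
$$\min_\Delta\{\|R-A\Delta\|^2+\lambda|\Delta|^2\}\le r^2/4.\tag{15}$$

The minimum equals $r^2-\langle A^*R,(A^*A+\lambda)^{-1}A^*R\rangle$. After clearing positive denominators, we see that the set where $r>0$ and (15) fails is semianalytic. If this set accumulates at $\bar\theta$, (S.1) gives a curve $\theta(s)$ in it. Expand
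$$\theta(s)-\bar\theta=s^iv+O(s^{i+1}),\qquad R(\theta(s))=s^jR_j+O(s^{j+1}),$$
with $v\ne0$ and $R_j\ne0$. Since $R$ is Lipschitz, $j\ge i$. The choice $\Delta=s\theta'(s)/j$ gives
$$A\Delta=\frac sj\frac{d}{ds}R(\theta(s))=R+O(sr),\qquad|\Delta|=(i/j+o(1))\,|\theta(s)-\bar\theta|.$$
The left side of (15) is then at most $(1/8+o(1))r^2$, a contradiction. This proves (14).

For part 1, let $B$ be a closed ball on which (14) holds with $\bar\theta=\theta_*$. Let $D(\theta)$ be the least norm of a vector $\Delta$ with $\|R-A\Delta\|\le r/2$, and put
$$\bar D(s)=\sup\{D(\theta):\theta\in B,\ r(\theta)\le s\}.$$
Compactness and (14), applied at each zero of $R$ in $B$, show that $\bar D(s)\to0$. The function $\bar D$ is defined by a first-order formula in $r^2$, $A^*R$ and $A^*A$. By (S.2), $\bar D(s)\le Cs^{1/k}$ for some $k>1$ and all small $s$.

For part 2, the supremum in (5) is positive and tends to zero, so (S.2) gives (5). If $V(\theta_*)v=0$ with $v\ne0$, then $A(\theta_*)v=0$ by (3). Thus $r(\theta_*+tv)=O(t^2)$, which forces $k\ge2$. Admissibility follows from (14) and (5). ∎

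**Proof of Proposition 3.2.** Assume that $r>0$, the other case being trivial, and take $\Delta$ from (4). By (3), $\|R-J\Delta\|\le2r/3$ near $\theta_*$. Hence
$$\langle h,V\Delta\rangle=\langle b,\Delta\rangle=\langle R,J\Delta\rangle\ge r^2/3,\qquad|V\Delta|=\|J\Delta\|\le2r.$$
The first inequality gives $|b|\ge cr^{2-1/k}=cr^{1+a}$.

The matrices $G_\lambda$ and $V$ have the same range, and $V^2G_\lambda^+=V+V^3/\lambda$. By Cauchy–Schwarz,
$$\frac{r^4}9\le M_\lambda\langle\Delta,(V+V^3/\lambda)\Delta\rangle\le M_\lambda\Big(|\Delta||V\Delta|+\frac{\|V\|\,|V\Delta|^2}\lambda\Big)\le CM_\lambda r^2\Big(r^{-a}+\frac1\lambda\Big).$$
This proves the first part of (6). Letting $\lambda\to\infty$ gives $\langle b,V^+b\rangle=\langle h,Vh\rangle\ge cr^{2+a}$.

For the second part of (6), diagonalize $V$. Each eigenvalue $s\ge0$ satisfies
$$\frac{s^2}{s^2+\lambda/4}-\frac{s^2}{s^2+\lambda}=\frac34\cdot\frac{s}{s^2+\lambda/4}\cdot\frac{\lambda s}{s^2+\lambda}\le\frac1{\sqrt\lambda}\cdot\frac{\lambda s}{s^2+\lambda}.$$
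Multiply by the squared coordinate of $h$ and sum. ∎

### A.3 Proof of Lemmas

**Lemma A.1 (Structure of the score).** On a small closed ball $B$ around $\theta_*$, the relations (3) hold. Moreover, $\nabla\ell-b$ lies in the range of $V$ almost surely. The vector $X=V^+(\nabla\ell-b)$ has mean zero, covariance equal to the projection onto that range, and $\mathbb E|X|^4\le C$.

*Proof.* Let $Y$ be an $L^8$-valued analytic map on a neighborhood of a compact semianalytic set $Q$. We first show that $\|Y\|_8\le C\|Y\|_1$ on $Q$.

Both $\|Y\|_8^8$ and $\|Y\|_2^2$ are analytic. If $\|Y\|_8/\|Y\|_2$ were unbounded, the semianalytic set
$$\{(w,t):w\in Q,\ t>0,\ \|Y(w)\|_2^8<t\|Y(w)\|_8^8\}$$
would accumulate at a point with $t=0$. Along a curve supplied by (S.1), we have $Y=s^jY_j+O(s^{j+1})$ in $L^8$, with $Y_j\ne0$. The ratio of norms then has a finite limit while $t\to0$, which is a contradiction. So $\|Y\|_8\le C\|Y\|_2$. The interpolation inequality $\|Y\|_2\le\|Y\|_1^{3/7}\|Y\|_8^{4/7}$ completes the claim.

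Apply the claim to $R(\theta)$ on $B$, and to $A(\theta)v$ on $B\times\{|v|\le1\}$. Write $q=q_\theta$. Pinsker's inequality and $-\log q\le q^{-1}-1$ give
$$cr^2\le\tfrac12\|R\|_1^2\le\mathcal E\le\mathbb E[R^2/q]\le\|R\|_4^2\|q^{-1}\|_2\le Cr^2.$$

Next, $\langle\nabla\ell,v\rangle=-Av/q$. Thus $\langle\nabla\ell-b,v\rangle=-Jv$ and $V^2=J^*J$. Since $\mathbb Eq=1$, we have $\mathbb ER=\mathbb EAv=0$. Therefore
$$\langle b,v\rangle=\mathbb E[R\,Av/q]=\langle R,Jv\rangle.$$
So $b=J^*R$ lies in the range of $V$. The operator $V^+J^*$ is a partial isometry, which gives $|h|\le r$. Also,
$$Av-Jv=R\,Av/q-\langle b,v\rangle,$$
whose norm is at most $\|R\|_4\|Av\|_8\|q^{-1}\|_8+|b||v|\le Cr|v|$. This proves (3).

Finally,
$$\|Av/q\|_4\le C\|Av\|_8\le C\|Av\|_1\le C\|q\|_2\|Av/q\|_2\le C(1+r)\|Jv\|.$$
Hence $\|Jv\|_4\le C|Vv|$. Apply this to a basis of $\ker V$ and to the columns of $V^+$ to obtain the assertions about $X$. ∎

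**Lemma A.2 (Relative perturbation of the root).** Let $\Pi$ project onto the range of $V\succeq0$. Let $S\succeq0$ satisfy $S=\Pi S\Pi$ and $\|S-\Pi\|_F\le1/2$. Then $\widehat V=(VSV)^{1/2}$ satisfies
$$\|\widehat V^+V-\Pi\|_F\le\sqrt2\,\|S-\Pi\|_F.$$

*Proof.* Restrict all matrices to the range of $V$. From $\widehat V^2\succeq V^2/2$ we get $\|\widehat V^{-1}V\|\le\sqrt2$. The matrix $Y=I-\widehat V^{-1}V$ solves
$$\widehat VY+YV=ZV,\qquad Z=\widehat V^{-1}V(S-I).$$
Use an eigenbasis of $\widehat V$ on the left and of $V$ on the right, with eigenvalues $\widehat s_i$ and $s_j$. Then $Y_{ij}=Z_{ij}\,s_j/(\widehat s_i+s_j)$. Thus $\|Y\|_F\le\|Z\|_F\le\sqrt2\|S-I\|_F$. ∎

**Lemma A.3 (One step).** Suppose that $\eta\|V\|\le1$ on $B$. Let $\theta$ and $\theta'=\theta-\eta(h+\zeta+e)$ lie in $B$. Assume that
$$r(\theta)\le2\rho,\qquad|\zeta|\le\rho/8,\qquad|e|\le C\rho^{3/2},$$
with $\rho$ sufficiently small. Then $|\theta'-\theta|\le3\eta\rho$ and $r(\theta')\le r(\theta)+\rho/2$. Moreover, for $\rho\le\lambda\le4\eta^{-2}$,
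$$\Phi_\lambda(\theta')\le\Phi_\lambda(\theta)-\frac\eta4M_\lambda-2\eta\langle G_\lambda h,\zeta\rangle+C\big(\rho^3+\rho^4\lambda^{-3/2}+\lambda|\zeta|^2\big).$$

*Proof.* Put $d=\theta'-\theta$, $G=G_\lambda$ and $M=M_\lambda$. Primes denote evaluation at $\theta'$. The bound on $|d|$ follows from $|h|\le r$. Taylor's formula and (3) give
$$\|R'-R-Jd\|\le C\rho^2,\qquad\|J'-J\|\le C\rho.\tag{16}$$
Also,
$$\|R-\eta Jh\|^2=r^2-2\eta\langle h,Vh\rangle+\eta^2\langle h,V^2h\rangle\le r^2.$$
Therefore $r'\le r+|\zeta|+|e|+C\rho^2\le r+\rho/2$.

Let
$$\widetilde\Phi=\min_w\{\|R+Jd-Jw\|^2+\lambda|w|^2\}.$$
Its minimizer is $\widetilde w=w_0+(V^2+\lambda)^{-1}V^2d$, where $w_0=Gh/\lambda$. We have
$$|w_0|^2\le\lambda^{-3/2}M,\qquad|w_0|\le\frac r{2\sqrt\lambda}\le1.$$
The residual $R+Jd-J\widetilde w$ has norm at most $\|R+Jd\|\le C\rho$. By (16), it differs from $R'-J'\widetilde w$ by at most $C\rho(\rho+|w_0|)$. Using $\widetilde w$ as a trial point at $\theta'$ gives
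$$\Phi_\lambda(\theta')\le\widetilde\Phi+C\rho^2(\rho+|w_0|)\le\widetilde\Phi+\frac\eta8M+C\big(\rho^3+\rho^4\lambda^{-3/2}\big).\tag{17}$$

Evaluating the quadratic minimum gives
$$\widetilde\Phi=\Phi_\lambda(\theta)+2\langle Gh,d\rangle+\langle d,VGd\rangle.$$
Since $\eta VG\preceq G$ and $VG\preceq\lambda I$,
$$\langle d,VGd\rangle\le\tfrac32\eta M+6\eta^2\lambda\big(|\zeta|^2+|e|^2\big).$$
Similarly,
$$2\langle Gh,d\rangle\le-2\eta M-2\eta\langle Gh,\zeta\rangle+\frac\eta8M+8\eta\|G\||e|^2.$$
Substitute these bounds into (17) and use $|e|^2\le C\rho^3$. The coefficient of $\eta M$ is $-2+\frac32+\frac18+\frac18=-\frac14$, as required. ∎
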